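# THE MINIMAL GATHERING TIME OF THE CONTROLLED SWEEPING PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast one controlled half-space in $\mathbb R^n$, $n\ge2$, can sweep a whole set of initial points into a single point. For every bounded set with nonempty interior, the least total turning of the normal vector is $(n-1)\pi/2$. Our main result concerns the cube $[-R,R]^n$, with the rates of the normal and of the offset bounded by $L_u$ and $L_b$. For all sufficiently large $n$, the minimal time exceeds $(n-1)\pi/(2L_u)$ by $L_u^{-1}(nRL_u/L_b)^{1/5}$, up to absolute constant factors. We also find the least turning needed to bring a bounded rotationally invariant distribution below a prescribed covariance, and to squeeze the unit ball into a ball of any radius not exceeding $0.39$.

**Keywords.** sweeping process, time-optimal control, ensemble control, moving half-space, covariance steering.

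**AMS (MOS) subject classification:** 49J21, 49J53, 34A60, 93B03, 52A40

## 1 Introduction and Problem Formulation

In the sweeping process of Moreau [13], a moving convex set pushes a point along its inward normal. Colombo, Henrion, Hoang and Mordukhovich [4] proposed to regard the moving set as a control. Their principal model is

$$\dot x(t)\in-N\big(x(t);C(t)\big)\ \text{ a.e. } t\in[0,T],\qquad C(t):=\{x\in\mathbb R^n\mid\langle u(t),x\rangle\le b(t)\},\tag{1.1}$$

where $N$ is the normal cone of convex analysis. A *control* is a pair of Lipschitz functions $(u,b)$ with $\|u(t)\|=1$. The uniform estimates of [4] are obtained under the rate constraints

$$\|\dot u(t)\|\le L_u,\qquad|\dot b(t)|\le L_b\quad\text{a.e. }t\in[0,T].\tag{1.2}$$

A control acts on all the initial points at once. Let $\Phi_t(x_0)$ be the value at time $t$ of the trajectory starting at $x_0\in C(0)$. Distinct trajectories can merge, and so we may ask *how long it takes to make the terminal state independent of the initial one*.

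Throughout the paper $n\ge2$. We say that a control *gathers* a set $K$ if $K\subset C(0)$ and $\Phi_T$ is constant on $K$. The initial half-space and the terminal point are otherwise free. Given $R,L_u,L_b>0$, consider the problem

$$\text{minimize } T\ \text{ over the controls that satisfy (1.2) and gather } [-R,R]^n,\tag{1.3}$$

and denote its infimum by $T_n$. We also consider the *turning* of a control,

$$\Theta:=\int_0^T\|\dot u(t)\|\,dt .$$

The obvious strategy flattens the cube one coordinate at a time. It spends the time $(n-1)\pi/(2L_u)$ on turning and the time $2Rn/L_b$ on pushing. We show that the first cost cannot be reduced, while almost all of the second can be avoided. With $\kappa:=RL_u/L_b$, our main result is

$$c\,(\kappa n)^{1/5}\ \le\ L_uT_n-\frac{(n-1)\pi}{2}\ \le\ 100\,(\kappa n)^{1/5}\quad\text{for all }n\ge n_0(\kappa),\tag{1.4}$$

where $c>0$ is an absolute constant.

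The saving comes from a lever effect: far from the origin, a small rotation of the half-space produces a long push. To see where the exponent comes from, let $L_u=L_b=1$ and $W:=T-(n-1)\pi/2$. Let $D$ be the largest distance of a trajectory from the origin, and let $B$ be the largest value of $|b|$ at which it touches the boundary. For a suitable trajectory we prove, apart from degenerate cases, that

$$Rn\lesssim DW,\qquad D\lesssim BW,\qquad B^3\lesssim D^2W .$$

These inequalities give $W^5\gtrsim Rn$. We then construct a control that attains this order.

We also treat approximate gathering. For a bounded rotationally invariant initial distribution with identity covariance, the least turning that brings the covariance below a matrix with eigenvalues $1\ge s_1^2\ge\dots\ge s_n^2$, $s_i\ge0$, is exactly $\sum_{i<n}\arccos s_i$. The least turning that maps the unit ball into a ball of radius $\delta\le0.39$ is exactly $(n-1)\arccos\delta$.

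Existence theorems and optimality conditions for controlled polyhedra were developed in [3, 5, 12], and free-time and minimum time sweeping problems in [6, 7]. These works optimize the trajectory of one initial point. Evolutions of sets and measures related to the sweeping process are studied in [2, 8].

The closest question known to us comes from computational geometry. Dumitrescu and Jiang [9], following a question of Żyliński, gather a planar set by successive translations of a line and approximate the least total length within the factor $4/\pi$. See [1, 10] for a slanted variant. In these models the line is repositioned at no cost, so neither the turning threshold nor the lever effect appears. We know of no earlier estimates for problem (1.3).

Two of our arguments have precedents. Proposition 4.2 adapts an argument of Nazarov published in [11, Appendix]. Proposition 6.1 combines the usual linear regression bound for covariances with an analogue, for contractions, of the triangle inequality for sums of principal angles [14].

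Section 2 collects preliminaries. In Section 3 we linearize the flow and find the minimal turning. Sections 4 and 5 prove the lower and the upper estimate in (1.4), respectively. Section 6 deals with approximate gathering and ends with two examples.

## 2 Tools and Preliminaries

We use the Euclidean norm for vectors and the operator norm for matrices. The symbol $\preceq$ denotes the order of symmetric matrices. For a unit vector $v$ put $P_v:=I-vv^\top$, and let $P(t):=P_{u(t)}$. Since $\dot u\perp u$, we have $\|\dot P\|=\|\dot u\|$ a.e.

For every control and every $x_0\in C(0)$, inclusion (1.1) has a unique Lipschitz solution; see [4, Section 4] and [12]. Its *contact set* is the compact set

$$\Gamma:=\{t\in[0,T]\mid\langle u(t),x(t)\rangle=b(t)\}.$$

**Proposition 2.1 (basic properties of the flow).** *Every trajectory satisfies $\dot x=-\alpha u$ with $\alpha\ge0$, where $\alpha=0$ a.e. outside $\Gamma$, and*

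$$\alpha\le|\dot b|+\|\dot u\|\,\|x\|,\qquad\frac{d}{dt}\|x\|^2=-2\alpha b\quad\text{a.e.}\tag{2.1}$$

*Each $\Phi_t$ is nonexpansive, the mapping $(t,x_0)\mapsto\Phi_t(x_0)$ is Lipschitz on bounded sets, and*

$$P(t)\Phi_t(x_0)=P(0)x_0+\int_0^t\dot P(s)\Phi_s(x_0)\,ds.\tag{2.2}$$

**Proof.** The first assertion restates (1.1). The derivative of $\langle u,x\rangle-b$ vanishes a.e. on $\Gamma$, so $\alpha=\langle\dot u,x\rangle-\dot b$ there. This gives (2.1). Nonexpansiveness follows from the monotonicity of the normal cone, and the Lipschitz property then follows from (2.1) and Gronwall's lemma. Finally, (2.2) holds because $P\dot x=0$. △

**Proposition 2.2 (turning and flattening).** *Let $K$ be bounded, and let $v_0,\dots,v_k$ be unit vectors. There is a control with $K\subset C(0)$ whose normal runs along shortest arcs joining $v_0,\dots,v_k$ in this order and such that $\Phi_T-P_{v_k}\cdots P_{v_0}$ is constant on $K$.*

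**Proof.** Start with $u=v_0$ and with $b$ large. While $u=v_i$, decrease $b$ until the whole current image of $K$ lies on the boundary. This applies $P_{v_i}$ and a translation to the image. Then increase $b$ above the norms of all its points and turn $u$ to $v_{i+1}$, which moves no point. △

We also use the *Gaussian correlation inequality* of Royen [15]. If $\mu$ is a centered Gaussian measure on $\mathbb R^n$ and $S_1,\dots,S_k$ are closed convex sets symmetric about the origin, then

$$\mu(S_1\cap\dots\cap S_k)\ge\mu(S_1)\cdots\mu(S_k).\tag{2.3}$$

## 3 Linearization and Minimal Turning

In this section we fix a control that gathers a set $K$ with nonempty interior. Call $x_0\in\operatorname{int}K$ *regular* if the Jacobian $Z(t):=\nabla\Phi_t(x_0)$ exists for a.e. $t$. By the theorems of Rademacher and Fubini, almost every point of $\operatorname{int}K$ is regular.

Fix a regular point with trajectory $x(\cdot)$ and contact set $\Gamma$, and define the Lipschitz matrix function

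$$Y(t):=P(0)+\int_0^t\dot P(s)Z(s)\,ds.$$

By (2.2) and dominated convergence, $Y(t)v$ is the derivative of $P(t)\Phi_t$ at $x_0$ in the direction $v$, for every $t$ and $v$. Hence the range of $Y(t)$ lies in $u(t)^\perp$, we have $Y(t)=P(t)Z(t)$ whenever $Z(t)$ exists, and $Y(T)=0$.

An *excursion* is a nonempty open interval that is disjoint from $\Gamma$ and has both endpoints in $\Gamma$.

**Proposition 3.1 (linearized dynamics).** *The following assertions hold:*

**(i)** *$Z(t)=Y(t)$ for a.e. $t\in\Gamma$.*

**(ii)** *$\Gamma\neq\emptyset$. For $t_-:=\min\Gamma$ and $t_+:=\max\Gamma$ we have $Y(t_-)=P(t_-)$ and $Y(t_+)=0$.*

**(iii)** *On every excursion $(s,t)$ we have $Z\equiv Y(s)$, and $Y(t)=P(t)Y(s)$.*

**Proof.** If $t\in\Gamma$, then $\langle u(t),\Phi_t(\cdot)\rangle$ attains its maximum at $x_0$. Thus $Z(t)^\top u(t)=0$ whenever $Z(t)$ exists, which gives (i).

Let $[t',t'']$ be disjoint from $\Gamma$. By nonexpansiveness, the trajectories starting near $x_0$ do not touch the boundary during $[t',t'']$. Hence $\Phi_{t'}=\Phi_{t''}$ near $x_0$. It follows that $Z$ exists and is constant on each component of $[0,T]\setminus\Gamma$. Since $0\notin\Gamma$, $Z(0)=I$ and $Z(T)=0$, assertion (ii) follows from the continuity of $Y$.

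To prove (iii), choose $t'\in(s,t)$ such that $\langle u(s),u(\cdot)\rangle\ge0$ on $[s,t']$. All velocities are nonpositive multiples of $u$, so

$$\langle u(s),\Phi_{t'}(y)\rangle\le\langle u(s),\Phi_s(y)\rangle\le b(s)\quad\text{for all }y\in C(0).$$

Equality holds for $y=x_0$. Thus the constant value $Z$ on $(s,t)$ satisfies $Z^\top u(s)=0$. By continuity, $Y(s)=P(s)Z=Z$ and $Y(t)=P(t)Z$. △

The next proposition locates the times at which the rank of $Y$ drops and bounds the offsets at these times.

**Proposition 3.2 (collapsing excursions).** *There are $n-1$ distinct excursions $(s_j,t_j)$, numbered in increasing order, such that $u(s_j)\perp u(t_j)$ and*

$$\sum_{j=1}^{n-1}b(t_j)^2\le(1+2\Theta')D^2,\qquad D:=\max_{0\le t\le T}\|x(t)\|,\tag{3.1}$$

*where $\Theta'$ is the turning outside these excursions. If $\Theta'=0$, then $u(s_1),u(t_1),\dots,u(t_{n-1})$ is an orthonormal basis.*

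**Proof.** Let $V(t)\subset u(t)^\perp$ be the range of $Y(t)$, let $Q(t)$ be the orthogonal projection onto $V(t)$, and put $\psi(t):=\|Q(t)x(t)\|^2\in[0,D^2]$. Call an excursion *long* if the turning on it exceeds $1$. Removing the finitely many long excursions from $[t_-,t_+]$ leaves finitely many compact intervals, possibly degenerate. Let $J$ be one of them.

On an excursion $(s,t)\subset J$ we have $\langle u(s),u(\cdot)\rangle\ge\cos1>1/2$. The relations $PZ=Y$ and $u(s)^\top Z=0$ give there

$$Z=MY,\qquad M:=I-\frac{u\,u(s)^\top}{\langle u,u(s)\rangle},\qquad\|M\|=\frac1{\langle u,u(s)\rangle}\le2 .$$

Put $M:=I$ on $\Gamma\cap J$. By Proposition 3.1(i), we obtain the linear equation $\dot Y=AY$ a.e. on $J$, where $A:=\dot PM$ and $\|A\|\le2\|\dot u\|$. Therefore $\dim V$ is constant on $J$.

If this dimension is positive, then $Q=F(F^\top F)^{-1}F^\top$ for a matrix $F$ of full column rank with $\dot F=AF$. Differentiation gives

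$$\dot Q=(I-Q)AQ+QA^\top(I-Q),\qquad\|\dot Q\|\le\|A\|\le2\|\dot u\|.$$

This also holds when $V=\{0\}$. Since $Q\dot x=0$, we conclude that $\dot\psi\le2D^2\|\dot u\|$ a.e. on $J$.

Now let $(s,t)$ be a long excursion. Then $x(t)=x(s)$ and $V(t)=P(t)V(s)$, and there are two cases.

**(a)** If $u(t)\notin V(s)$, then $\dim V(t)=\dim V(s)$. The increase of $\psi$ is at most $D^2$, and hence at most $D^2$ times the turning on $(s,t)$.

**(b)** If $u(t)\in V(s)$, then $u(t)\perp u(s)$ and $V(t)=V(s)\cap u(t)^\perp$. The dimension drops by one, and
$$\psi(t)=\psi(s)-\langle u(t),x(t)\rangle^2=\psi(s)-b(t)^2.$$

By Proposition 3.1(ii), case (b) occurs exactly $n-1$ times. We take these excursions as $(s_j,t_j)$ and call them *collapsing*. Adding up the changes of $\psi$ between $t_-$ and $t_+$ gives (3.1).

If $\Theta'=0$, then case (a) does not occur, and both $u$ and $V$ are constant on each $J$. Thus $V(s_1)=u(s_1)^\perp$ and $V(s_{j+1})=V(s_j)\cap u(t_j)^\perp$. Since $u(t_j)\in V(s_j)$, the last assertion follows. △

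**Theorem 3.3 (minimal turning).** *Let $K\subset\mathbb R^n$ be bounded with nonempty interior. The least turning of a control that gathers $K$ is $(n-1)\pi/2$. For every control attaining this value, the normal runs monotonically along the quarter circles joining consecutive vectors of an orthonormal basis.*

**Proof.** The turning on each collapsing excursion is at least $\pi/2$, so $\Theta\ge(n-1)\pi/2+\Theta'$. Equality in the theorem forces $\Theta'=0$ and forces $u$ to trace a shortest arc on each of these excursions. The description of $u$ then follows from Proposition 3.2. Proposition 2.2, applied to an orthonormal basis, shows that the value is attained. △

## 4 Lower Estimate of the Gathering Time

Multiplying time by $L_u$, and both $x$ and $b$ by $L_u/L_b$, reduces (1.2) to

$$\|\dot u\|\le1,\qquad|\dot b|\le1\tag{4.1}$$

and replaces $R$ by $\kappa$. We use this normalization in Sections 4 and 5.

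Fix a control that satisfies (4.1) and gathers $[-R,R]^n$. By Theorem 3.3,

$$W:=T-(n-1)\pi/2\ge0.$$

Let $\Lambda(x_0):=\int_0^T\alpha\,dt$ be the length of the trajectory starting at $x_0$. We estimate this length from above and from below.

**Proposition 4.1 (upper bound for lengths).** *There is an absolute constant $c_1$ such that every regular point with $\|x_0\|\le T$ satisfies*
$$\Lambda(x_0)\le2W\|x_0\|+c_1(1+W)^5.$$

**Proof.** Each collapsing excursion lasts at least $\pi/2$. Remove an open interval of length $\pi/2$ from each of them. The rest of $[0,T]$ has measure $W$. Hence $\Theta'\le W$, and $\Gamma$ has measure at most $W$. With $B:=\max_\Gamma|b|$, relations (2.1) give

$$\Lambda(x_0)\le(1+D)W,\qquad D^2\le\|x_0\|^2+2B\Lambda(x_0).\tag{4.2}$$

If $D\le1+2\|x_0\|$, the first inequality proves the proposition. Otherwise (4.2) gives $\Lambda(x_0)\le2DW$ and $\frac34D^2\le4BDW$, so

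$$D\le6BW,\qquad\Lambda(x_0)\le12BW^2.\tag{4.3}$$

It remains to show that $B\le2304(1+W)^3$. We may assume that $B\ge6(1+W)$.

Since $x(t_-)=x_0$, we have $|b(t_-)|\le\|x_0\|\le T$, and thus $B\le2T$. So there is an interval $J\subset[0,T]$ of length $B/2$ containing a time at which $|b|=B$. On this interval $|b|\ge B/2$.

Let $k$ be the number of times $t_j$ in $J$. Then $J$ meets at most $k+1$ collapsing excursions, and therefore $B/2\le(k+1)\pi/2+W$. It follows that

$$k\ge B/\pi-(1+W)\ge B/8.$$

Now (3.1) and (4.3) yield

$$\frac{B^3}{32}\le\sum_{j=1}^{n-1}b(t_j)^2\le36(1+2W)B^2W^2\le72B^2(1+W)^3,$$

which is the required bound. △

**Proposition 4.2 (existence of long trajectories).** *If $T\le3n$, then $\Lambda(x_0)\ge10^{-5}Rn$ on a subset of the cube of positive Lebesgue measure.*

**Proof.** Let $\mu$ be the centered Gaussian measure with covariance $\sigma^2I$, where $\sigma:=R/100$. Divide $[0,T]$ into $3n$ intervals of length at most $1$. On such an interval $[s,t]$ we have

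$$\max_{[s,t]}|\langle u(\cdot),x\rangle|\le|\langle u(s),x\rangle|+\int_s^t|\langle\dot u(t'),x\rangle|\,dt'.$$

The $\mu$-mean of the right-hand side is at most $2\sigma$. By Markov's inequality, the symmetric closed convex set on which the left-hand side is at most $R$ has measure at least $0.98$. The same bound holds for each of the $n$ slabs $|x_i|\le R$. By (2.3), the set

$$S:=\{x\in[-R,R]^n\mid|\langle u(t),x\rangle|\le R\text{ for all }t\in[0,T]\}$$

satisfies $\mu(S)\ge0.98^{4n}>0.9^n$. On the other hand,

$$\mu\{\|x\|^2\le\sigma^2n/4\}\le e^{3n/8}\int e^{-3\|x\|^2/(2\sigma^2)}\,d\mu=\big(e^{3/8}/2\big)^n<0.8^n.$$

Let $x^*$ be the common terminal point. By symmetry, the points $x_0\in S$ with $\|x_0\|^2>\sigma^2n/4$ and $\langle x^*,x_0\rangle\le0$ form a set of positive measure. Each of them satisfies

$$\frac{R^2n}{40000}\le\langle x_0-x^*,x_0\rangle=\int_0^T\alpha(t)\langle u(t),x_0\rangle\,dt\le R\,\Lambda(x_0).\qquad\triangle$$

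**Theorem 4.3 (lower estimate).** *There is an absolute constant $c>0$ such that, for $n\ge n_0(R)$, every control that satisfies (4.1) and gathers $[-R,R]^n$ has $W\ge c(Rn)^{1/5}$.*

**Proof.** We may assume that $W\le(Rn)^{1/5}$. For large $n$ we then have $R\sqrt n\le T\le3n$. Choose a regular point in the set given by Proposition 4.2. By Proposition 4.1,

$$10^{-5}Rn\le2R\sqrt n\,(Rn)^{1/5}+c_1(1+W)^5 .$$

For large $n$, the first term on the right is at most half of the left-hand side. The assertion follows. △

The first inequality in (4.2) and Proposition 4.2 also show that the lever effect is unavoidable. A control with $W=O(n^{1/5})$ must carry some points to a distance of order at least $n^{4/5}$, although the cube has radius $R\sqrt n$.

## 5 Construction of Nearly Optimal Controls

Here it is convenient to use the inward normal $\nu=-u$ and the *level* $h=-b$. We write

$$H(\nu,h):=\{x\in\mathbb R^n\mid\langle\nu,x\rangle\ge h\}.$$

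Our control is built from two elementary motions.

**Proposition 5.1 (transfers).** *Let $\emptyset\neq S\subset H(\nu_0,h_0)\cap H(\nu_1,h_1)$ with $h_0,h_1>0$, and let $\gamma$ be the angle between $\nu_0$ and $\nu_1$. Under (4.1), the first half-space can be moved to the second in time $\max\{\gamma,|h_1-h_0|\}$ while $S$ stays at rest.*

**Proof.** The assumptions imply that $\gamma<\pi$. Move $\nu$ at constant speed along the shortest arc, and let $h$ be affine in time. For $x\in S$, the function $f(t):=\langle\nu(t),x\rangle$ is positive, and $\ddot f$ is a nonpositive multiple of $f$. Thus $f$ is concave. It majorizes $h$ at both endpoints, and hence throughout. △

**Proposition 5.2 (strokes).** *Let $\nu_0,\tau_0$ be an orthonormal basis of a plane $\Pi$, let $0<h\le q/\sqrt2$ and $0<\omega\le q/20$, and put*

$$z_0:=h\nu_0+\sqrt{q^2-h^2}\,\tau_0,\qquad\eta:=2\omega/q,$$
$$\nu_\theta:=\cos\theta\,\nu_0-\sin\theta\,\tau_0,\qquad\tau_\theta:=\sin\theta\,\nu_0+\cos\theta\,\tau_0.$$

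*Let $z\in\Pi$ satisfy $\|z-z_0\|\le q/20$ and $|\langle\nu_0,z-z_0\rangle|\le\omega$. Then $z\in H(\nu_{-\eta},h)$. For any $\zeta\ge\eta$, the motion $H(\nu_\theta,h)$, $-\eta\le\theta\le\zeta$, takes $z$ to $h\nu_\zeta+p(z)\tau_\zeta$, where*

$$p(z_0)=\sqrt{q^2-h^2}+h\zeta,\qquad|p(z)-p(z_0)|\le|\langle\tau_0,z-z_0\rangle|+\eta\omega.\tag{5.1}$$

*Components orthogonal to $\Pi$ are unchanged and do not affect the motion.*

**Proof.** We have $\nu_\theta'=-\tau_\theta$ and $\tau_\theta'=\nu_\theta$. For $|\theta|\le\eta\le1/10$,

$$\langle\tau_\theta,z\rangle\ge q/\sqrt2-q/10-q/20>q/2.$$

Hence $f(\theta):=\langle\nu_\theta,z\rangle-h$ satisfies $f'<-q/2$ on $[-\eta,\eta]$. Since $|f(0)|\le\omega$, it changes sign from positive to negative at a unique point $\theta_z\in(-\eta,\eta)$.

The point $z$ rests until $\theta_z$. Afterwards it follows the boundary curve

$$h\nu_\theta+\big[\langle\tau_{\theta_z},z\rangle+h(\theta-\theta_z)\big]\tau_\theta,$$

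because the velocity of this curve is $\nu_\theta$ multiplied by the positive expression in brackets. Therefore

$$p(z)=\langle\tau_{\theta_z},z\rangle+h(\zeta-\theta_z)=\max_{|\theta|\le\eta}\big\{\langle\tau_\theta,z\rangle+h(\zeta-\theta)\big\},$$

since the derivative of the function being maximized is $f$. Now (5.1) follows from $\theta_{z_0}=0$ and from $|p(z)-p(z_0)|\le\max_{|\theta|\le\eta}|\langle\tau_\theta,z-z_0\rangle|$. △

We next describe the states through which the cube will pass. Identify $\mathbb R^j$ with the span of $e_1,\dots,e_j$. If all the normals used so far lie in $\mathbb R^j$, then the image of the cube is $S\times[-R,R]^{n-j}$, where $S\subset\mathbb R^j$ is the image of $[-R,R]^j$.

We say that the process is in a *state of index $j$* if, in addition,

$$S\subset\{a+p\tau\mid|p-r|\le\rho\}$$

and the following conditions hold:

- $a,\tau\in\mathbb R^j$, $\|\tau\|=1$, $a\perp\tau$, and $r>0$;
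- $a+r\tau$ is the image of the origin;
- the current normal is orthogonal to $\tau$, and the current level is positive.

We take $\rho$ minimal and let $q$ denote the norm of the image of the origin. Nonexpansiveness gives

$$\rho\le R\sqrt j.\tag{5.2}$$

Clearly $q\ge r$. By (2.1), $q$ does not decrease while the level is positive. Two operations lead from one state to another.

**Advance at level $h$.** Suppose that $j<n$ and

$$0<h\le r/\sqrt2,\qquad\rho+R\le r/20.\tag{5.3}$$

Apply Proposition 5.2 in the plane spanned by $\tau$ and $e_{j+1}$, with $z_0=r\tau$ and with $r$ in place of $q$. We take

$$\nu_0=\tfrac hr\,\tau+\sqrt{1-\tfrac{h^2}{r^2}}\,e_{j+1},\qquad\tau_0=\sqrt{1-\tfrac{h^2}{r^2}}\,\tau-\tfrac hr\,e_{j+1},$$
$$\omega=R+\rho h/r,\qquad\zeta=\eta=2\omega/r.$$

Transfer to $H(\nu_{-\eta},h)$ and perform the stroke. The result is a state of index $j+1$ with $a'=a+h\nu_\eta$, $\tau'=\tau_\eta$, and

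$$r'=\sqrt{r^2-h^2}+h\eta,\qquad\rho'\le\rho\sqrt{1-h^2/r^2}+Rh/r+\eta\omega.\tag{5.4}$$

The previous normal is orthogonal to the plane of the stroke. Hence the advance takes the time

$$\max\{\pi/2,|\Delta h|\}+2\eta,\tag{5.5}$$

where $\Delta h$ is the change of level.

**Reset.** Suppose that the current level satisfies $h\le q/\sqrt2$ and that $\rho\le q/20$. Take a plane $\Pi\subset\mathbb R^j$ containing $a$ and $\tau$, and choose its basis in Proposition 5.2 so that $z_0=a+r\tau$. Keeping the level $h$, perform the transfer and the stroke with $\omega=q/20$ and $\zeta=10$. This takes less than $14$ units of time and gives a state of the same index with

$$r'=\sqrt{q^2-h^2}+10h\ge q+9h.\tag{5.6}$$

Thus an advance removes one dimension, using the lever $r$ and possibly shortening it. A reset restores the lever at a bounded cost. We can now prove the main result.

**Theorem 5.3 (minimal gathering time).** *There is an absolute constant $c>0$ with the following property. Let $R,L_u,L_b>0$ and $\kappa=RL_u/L_b$. Then, for all $n\ge n_0(\kappa)$, the value of problem (1.3) satisfies*

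$$c\,(\kappa n)^{1/5}\le L_uT_n-\frac{(n-1)\pi}2\le100\,(\kappa n)^{1/5}.$$

**Proof.** The lower estimate is Theorem 4.3. For the upper one, assume (4.1), put $w:=\lceil(Rn)^{1/5}\rceil$, and let $n$ be large in terms of $R$. In particular, $3w^3\le n/2$. The *excess* of a part of the control is its duration minus $\pi/2$ for each advance in it.

**Step 1: blocks.** A *block of size $s$* is a reset followed by at most $3s^2$ advances, subject to three requirements:

- at the start, $q\ge s^4$ and $q+9h\ge2s^4$;
- all levels, including the initial one, lie in $[1,s^3]$, and consecutive levels differ by at most $1$;
- $j\le3s^3$ throughout.

By (5.6), we have $r\ge2s^4$ after the reset. By (5.4) and (5.2), during the rest of the block

$$r^2\ge4s^8-3s^2s^6=s^8,\qquad\rho\le2Rs^{3/2}.$$

The bound on $\rho$ also holds before the reset. Hence the conditions for the reset and for each successive advance are satisfied when $s$ is large in terms of $R$. Each advance has $\omega\le3Rs^{1/2}$ and $\eta\le6Rs^{-7/2}$, so the strokes of the advances last at most $36Rs^{-3/2}$ in total.

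We can therefore fix an integer $s_0=s_0(R)\ge27$ with $(s_0-1)^3\ge R$ such that every block of size $s\ge s_0$ can be performed, has excess at most $15$, and ends with $r\ge s^4$ and $q\ge2s^4$.

**Step 2: building the lever.** As in Proposition 2.2, flatten the cube onto $x_1=2(s_0-1)^4$ with $\nu=e_1$, and then onto $x_2=(s_0-1)^3$ with $\nu=e_2$. This takes a time depending only on $R$ and produces a state of index $2$ with $\tau=e_1$.

For $s=s_0,\dots,w$, perform a block of size $s$ with advances at the levels $(s-1)^3+1,\dots,s^3$. Such a block starts with $h=(s-1)^3$ and $q\ge2(s-1)^4\ge s^4$. For $s\ge27$ we have

$$2(s-1)^4+9(s-1)^3\ge2s^4.$$

Moreover, $j\le2+s^3$, so all the requirements hold. From the end of these blocks on, $q\ge2w^4$.

Next perform advances at the levels $w^3-1,w^3-2,\dots,1$, grouped into $w$ blocks of size $w$ with at most $w^2$ advances each. At the end, $h=1$ and $j\le2+2w^3$.

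**Step 3: tuning the level.** In any state put

$$m:=n-j+1,\qquad\lambda:=r/\sqrt m.$$

Start one more block of size $w$. After its reset, $\lambda\ge2w^4/\sqrt n>1=h$. Keep advancing at the level $h+1$ as long as $h+1\le\lambda$. By (5.4), an advance at a level not exceeding $\lambda$ gives $r'^2\ge(m-1)\lambda^2$, so it does not decrease $\lambda$. Thus $h\le\lambda$ remains true.

Let us check that the procedure stops within the block. During a stroke, the image of the origin has speed at most $q$, so (2.1) gives $\dot q\le h\le w^3$. There are at most $2w+1$ blocks in all, and their strokes last at most $15(2w+1)$. Hence $q\le50w^4$. Since $m\ge n/2$, we get

$$\lambda\le71w^4/\sqrt n<w^2$$

for large $n$. The procedure therefore stops after fewer than $w^2$ advances, in a state with

$$h\le\lambda<h+1,\qquad r\ge w^4,\qquad j\le3w^3\le n/2.\tag{5.7}$$

**Step 4: using up the lever.** Let $M$ be the current value of $m$. For $m=M,M-1,\dots,2$, advance at the level $\lambda$. We attach the subscript $m$ to the quantities of the corresponding state, so that

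$$\omega_m=R+\frac{\rho_m}{\sqrt m},\qquad\eta_m=\frac{2\omega_m}{\lambda_m\sqrt m}.$$

Relations (5.4) become

$$\lambda_{m-1}=\lambda_m+\frac{2\omega_m}{\sqrt{m(m-1)}},\qquad\omega_{m-1}\le\omega_m+\frac{R+2\omega_m^2/\lambda_m}{\sqrt{m(m-1)}}.\tag{5.8}$$

We claim that, for $1\le m\le M$,

$$\lambda_m\ge\frac{w^4}{\sqrt n}\ge R^{4/5}n^{3/10},\qquad\omega_m\le2R+2R\sum_{i=m}^{M-1}\frac1i\le2R\Big(2+\log\frac nm\Big).\tag{5.9}$$

For $m=M$ this follows from (5.2) and (5.7). Suppose that it holds for some $m\ge2$. For large $n$, uniformly in $m$, it implies that $\omega_m\le\lambda_m/20$ and $2\omega_m^2\le R\lambda_m$. The first inequality gives $\rho_m+R\le\sqrt m\,\omega_m\le r_m/20$, so (5.3) holds and the advance can be performed. The second, together with (5.8), gives (5.9) for $m-1$.

By (5.9), the strokes of this step last

$$\sum_{m=2}^M2\eta_m\le\frac{8R\sqrt n}{w^4}\int_0^n\frac{2+\log(n/y)}{\sqrt y}\,dy=\frac{64Rn}{w^4}\le64w.$$

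By (5.7)–(5.9), the changes of level add up to at most $1+O(R\log^2n)$. In view of (5.5), the excess of this step is at most $64w+1+O(R\log^2n)$.

**Step 5: the last segment.** Now $j=n$, and the image of the cube lies in $\{a+p\tau\mid|p-r_1|\le\rho_1\}$. Here $r_1=\lambda_1$ and the current level is $\lambda_2$. Both $\rho_1$ and $\lambda_1-\lambda_2$ are $O(R\log n)$; in particular, $\rho_1<r_1$.

Transfer to $H(\tau,r_1-\rho_1)$ and raise the level to $r_1+\rho_1$. This gathers the cube and takes the time $O(1+R\log n)$.

Altogether we have made $n-2$ advances. The total excess is at most $15(2w+1)+64w+o(w)$, which is less than $100(Rn)^{1/5}$ for large $n$. △

## 6 Approximate Gathering

We now show that the threshold of Theorem 3.3 is the endpoint of a family of sharp inequalities. Only the turning is counted in this section, and no restriction is placed on $T$.

**Proposition 6.1 (angle inequality).** *Fix a control and a subspace $E\supset u(0)^\perp$. Let $X$ be a bounded random vector in $E\cap C(0)$ whose law is invariant under the orthogonal group of $E$, and let $\mathbb E\langle X,v\rangle^2=\gamma^2>0$ for unit vectors $v\in E$. Then there is an $n\times(n-1)$ matrix $G$ with singular values $\cos\theta_i$, $\theta_i\in[0,\pi/2]$, such that*

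$$\operatorname{Cov}\Phi_T(X)\succeq\gamma^2GG^\top,\qquad\theta_1+\dots+\theta_{n-1}\le\Theta.$$

**Proof.** Let $U$ be a linear isometry of $\mathbb R^{n-1}$ onto $u(0)^\perp$, and define

$$G(t):=\gamma^{-2}\,\mathbb E\big[\Phi_t(X)X^\top\big]U.$$

This function is Lipschitz, $G(0)=U$, and (2.2) gives $P\dot G=0$ a.e. Moreover,

$$\operatorname{Cov}\Phi_T(X)-\gamma^2G(T)G(T)^\top=\operatorname{Cov}\big(\Phi_T(X)-G(T)U^\top X\big)\succeq0.$$

Let us check that $\|G(t)\|\le1$. For a unit vector $y$ put $v:=Uy$. The reflected vector $X':=X-2\langle X,v\rangle v$ has the same law as $X$. By nonexpansiveness,

$$\|G(t)y\|=\frac1{2\gamma^2}\Big\|\mathbb E\big[(\Phi_t(X)-\Phi_t(X'))\langle X,v\rangle\big]\Big\|\le\frac{\mathbb E\langle X,v\rangle^2}{\gamma^2}=1.$$

Put $A:=G^\top PG$, $f:=G^\top\dot u$ and $g:=G^\top u$. Then $A(0)=I$ and, almost everywhere,

$$\dot A=-(fg^\top+gf^\top),\qquad ff^\top\preceq\|\dot u\|^2A,\qquad gg^\top\preceq I-A.$$

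The second relation follows from $\dot u\perp u$, and the third from $A+gg^\top=G^\top G\preceq I$. For $\varepsilon>0$ let

$$\phi_\varepsilon(s):=\frac12\int_s^1\frac{dr}{\sqrt{(r+\varepsilon)(1-r+\varepsilon)}}.$$

This function is smooth near $[0,1]$, and

$$\frac d{dt}\operatorname{tr}\phi_\varepsilon(A)=\operatorname{tr}\big(\phi_\varepsilon'(A)\dot A\big)=\big\langle(A+\varepsilon I)^{-1/2}f,\ (I-A+\varepsilon I)^{-1/2}g\big\rangle\le\|\dot u\|.$$

Integrating and letting $\varepsilon\downarrow0$, we obtain $\operatorname{tr}\arccos\sqrt{A(T)}\le\Theta$. Since $A(T)\preceq G(T)^\top G(T)$ and $\arccos$ is decreasing, the matrix $G:=G(T)$ has the required properties. △

**Theorem 6.2 (attainable covariances).** *Let $X$ be a bounded random vector in $\mathbb R^n$ with an orthogonally invariant law and $\operatorname{Cov}X=I$. Let $\Sigma$ be a symmetric matrix with eigenvalues $s_i^2$, where $1\ge s_1\ge\dots\ge s_n\ge0$. Among the controls with $X\in C(0)$ almost surely and $\operatorname{Cov}\Phi_T(X)\preceq\Sigma$, the least turning is*

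$$\sum_{i=1}^{n-1}\arccos s_i .$$

**Proof.** Apply Proposition 6.1 with $E=\mathbb R^n$. Since $GG^\top\preceq\Sigma$, the $i$th largest singular value of $G$ is at most $s_i$. This gives the lower bound.

Conversely, put $\theta_i:=\arccos s_i$, take an orthonormal basis $v_0,d_1,\dots,d_{n-1}$, and define

$$v_i:=\cos\theta_i\,v_{i-1}+\sin\theta_i\,d_i,\qquad f_i:=\cos\theta_i\,d_i-\sin\theta_i\,v_{i-1}.$$

The vector $d_i$ is orthogonal to $v_0,\dots,v_{i-1}$, and $P_{v_i}d_i=s_if_i$. The unit vector $f_i$ is orthogonal to $v_i,d_{i+1},\dots,d_{n-1}$, and hence to all later $v_l$ and $f_l$. Thus $P_{v_{n-1}}\cdots P_{v_0}$ maps $v_0$ to $0$ and $d_i$ to $s_if_i$.

The control of Proposition 2.2 therefore has turning $\sum_{i<n}\theta_i$ and terminal covariance $\sum_{i<n}s_i^2f_if_i^\top$. By rotating the initial basis, we make the $f_i$ the corresponding eigenvectors of $\Sigma$. △

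Let $\theta_*=1.1655\ldots$ be the root of $\tan\theta=2\theta$ in $(0,\pi/2)$, so that $\cos\theta_*=0.394\ldots$ For $\beta\in[\theta_*,\pi/2)$ we have

$$\sin^2\theta\le\sin^2\beta+(\theta-\beta)\sin2\beta\quad\text{for all }\theta\in[0,\pi/2].\tag{6.1}$$

On $[\pi/4,\pi/2]$ this follows from concavity. At $\theta=0$ it amounts to $\tan\beta\ge2\beta$, and on $[0,\pi/4]$ it then follows from convexity.

**Corollary 6.3 (squeezing a ball).** *Let $0\le\delta\le\cos\theta_*$. Among the controls for which $C(0)$ contains the closed unit ball and $\Phi_T$ maps it into some closed ball of radius $\delta$, the least turning is $(n-1)\arccos\delta$.*

**Proof.** The construction in Theorem 6.2 with all $s_i=\delta$ attains this value. For $\delta=0$ the lower bound is Theorem 3.3. For $\delta>0$, apply Proposition 6.1 to the uniform distribution on the unit sphere of $E=u(0)^\perp$, for which $\gamma^2=1/(n-1)$. Taking traces gives

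$$\frac1{n-1}\sum_{i=1}^{n-1}\cos^2\theta_i\le\delta^2.$$

Averaging (6.1) over $\theta=\theta_i$ with $\beta=\arccos\delta$, we obtain $(n-1)\beta\le\sum\theta_i\le\Theta$. △

We do not know whether this formula remains valid for all $\delta\in(\cos\theta_*,1)$ when $n\ge3$.

Our first example solves a Mayer problem with a random initial point.

**Example 6.4 (the best turning angle).** Let $X$ be as in Theorem 6.2. We minimize $\mathbb E\|\Phi_T(X)-y\|^2$ over $y\in\mathbb R^n$ and over the controls with $X\in C(0)$ almost surely and $\Theta\le\Theta_0$. By Proposition 6.1 and the construction above, the optimal value is

$$\min\Big\{\sum_{i=1}^{n-1}\cos^2\theta_i\ \Big|\ 0\le\theta_i\le\frac\pi2,\ \ \sum_{i=1}^{n-1}\theta_i\le\Theta_0\Big\}.$$

For $\beta=\theta_*$, inequality (6.1) reads $\sin^2\theta\le\theta\sin2\theta_*$, with equality at $0$ and at $\theta_*$. Hence, if $\Theta_0=k\theta_*$ with an integer $0\le k\le n-1$, the optimal value is $n-1-k\sin^2\theta_*$. It is attained by $k$ turns of about $66.8^\circ$, whereas exact gathering with minimal turning requires right angles.

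The last example shows that the restriction to a single half-space is essential.

**Example 6.5 (two half-spaces).** Let the moving set be the intersection of two half-spaces, each satisfying (1.2). Closing the slab $|x_1|\le R-L_bt$ brings the cube into the hyperplane $x_1=0$ in time $R/L_b$. For a unit vector $v\perp e_1$ and a number $h$, consider the normals and offsets

$$u_\pm=\pm\cos\varepsilon\,e_1-\sin\varepsilon\,v,\qquad b_\pm=-h\sin\varepsilon .$$

Start with $v=e_2$ and $h=-R$, and increase $\varepsilon$ from $0$ to a small positive value. No point of the flattened cube moves.

The resulting wedge meets the hyperplane $x_1=0$ in the set $\{\langle v,x\rangle\ge h\}$, and its normal cone along the edge contains $u_++u_-=-2\sin\varepsilon\,v$. Within the hyperplane, the wedge therefore acts exactly as the half-space $H(v,h)$. The rates of $u_\pm$ and $b_\pm$ are those of $v$ and $h$ multiplied by $\sin\varepsilon$.

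By Proposition 2.2, for each fixed $n$ the cube can thus be gathered in time $R/L_b+O(\varepsilon)$ with total turning $O(\varepsilon)$. With two half-spaces there is no turning threshold, and the minimal time is bounded independently of the dimension.
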